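# On the Average Similarity Degree in High Moments of Random *k*-SAT and Random CSPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Li showed that when the domain size $d$ or the arity $k$ is large, the average similarity degree of the random CSP Model GB increases with the constraint density and jumps once, at a singular point of the second moment of the number of solutions. This paper asks what becomes of the jump in the $m$-th moment, when the model is fixed and the integer $m$ is sufficiently large. The answer depends on the number $q$ of tuples that a constraint forbids. If $q\ge2$ and $d$ is large in terms of $q$, there are at least $c_qd$ first-order transitions, with $c_q>0$, at each of which the similarity degree of order $m$ jumps *down*. If $q=1$ or $d=2$, in particular for random $k$-SAT with any fixed $k\ge2$, there is no singular point at all. For $q=2$, the high moments have singular points if and only if $d\ge3$.

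## 1. Introduction

Much of the rigorous theory of phase transitions in random constraint satisfaction problems (CSPs) rests on the moments of the number $N$ of solutions. The first moment bounds the solubility threshold from above, and for random $k$-SAT a weighted second moment gives a nearly matching lower bound [1]. Moments also describe the structure of solutions. Xu and Li [10] attached an *average similarity degree* to the second moment. They proved that, for large domains or large arity, it increases with the density and has exactly one jump, which is a singular point of $E(N^2)$.

The higher integer moments are the starting point of the replica method. Monasson and Zecchina [6] expressed them for random $k$-SAT by a variational formula, and Mori [7] treated general factor graphs. Both assume replica symmetry and then send the order of the moment to zero. The transitions of all moments are known for the random energy model [3]. For typical instances of $k$-SAT with large $k$, He, Li and Yang [4] have located the condensation threshold. These results do not say whether the phenomenon of [10] persists when many solutions are compared instead of two. We show that it can disappear, and that it can be replaced by many jumps in the opposite direction.

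**Model GB** [10]. Fix $k\ge2$, $d\ge2$ and $1\le q<d^{k-1}$. An instance $\phi$ has $n$ variables with domain $[d]=\{1,\dots,d\}$ and $\lfloor rn\rfloor$ independent constraints. Each constraint involves $k$ distinct uniformly random variables and forbids a uniformly random set of $q$ tuples of values. Random $k$-SAT is the case $d=2$, $q=1$.

**Definition 1.1** *Average similarity degree of order $m$*

The similarity degree of two assignments is the fraction of variables on which they agree. Let $\bar s(\phi)$ be its mean over the $N^2$ ordered pairs of solutions of $\phi$, with $\bar s(\phi)=0$ if $N=0$. For an integer $m\ge2$, put
$$s_{av}^{(m)}=\frac{E\big(N^m\,\bar s(\phi)\big)}{E(N^m)}. \tag{1.1}$$

For $m=2$ this is the quantity of Xu and Li. In general, satisfying $m$-tuples take the place of their satisfying pairs.

**Definition 1.2** *Singular points, corners and downward jumps*

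Let $\Lambda_m(r)=\lim_{n\to\infty}\frac1n\ln E(N^m)$. A point $r_0>0$ is *singular* if $\Lambda_m$ is not real analytic there. It is a *corner*, or first-order transition, if $\Lambda_m$ is not differentiable there. We say that $s_{av}^{(m)}$ *jumps down* at $r_0$ if there are $s^->s^+$ and $\varepsilon>0$ such that
$$\liminf_{n\to\infty}s_{av}^{(m)}\ge s^-\ \text{ for } r_0-\varepsilon<r<r_0,\qquad \limsup_{n\to\infty}s_{av}^{(m)}\le s^+\ \text{ for } r_0<r<r_0+\varepsilon .$$

In the following theorems $m_0$ depends on $k$, $d$ and $q$.

**Theorem 1.1** *For every $q\ge2$ there are $c_q>0$ and $d_q$ with the following property. If $k\ge2$, $d\ge d_q$ and $m\ge m_0$, then $\Lambda_m$ has at least $c_qd$ corners at which $s_{av}^{(m)}$ jumps down.*

**Theorem 1.2** *If $q=1$ or $d=2$, and $m\ge m_0$, then $\Lambda_m$ has no singular point. Moreover, $\lim_{n\to\infty}s_{av}^{(m)}$ exists and is real analytic on $0<r<\infty$.*

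**Theorem 1.3** *If $q=2$, $d\ge3$, $k\ge2$ and $m\ge m_0$, then $\Lambda_m$ has a singular point.*

**Remark**: The theorems give a dichotomy whenever $q\le2$, or $d=2$, or $d\ge d_q$: the high moments have singular points exactly when $d\ge3$ and $q\ge2$. The model is fixed before $m$ grows, and for $k$-SAT the number $m_0$ is at least exponential in $k$ (Proposition 6.1). Like the results of [10], ours concern weighted averages, which can be dominated by rare instances. The transitions we find lie at densities of order $m$.

The mechanism is that many solutions together resemble samples from a product set, in which each variable has a list of permitted values. At a transition of Theorem 1.1, the restricted variables become more numerous and each receives one more value. The product set becomes smaller, yet its members become less similar.

Section 2 gives the variational formula for $\Lambda_m$ and proves replica symmetry. Section 3 studies its maximum points for large $m$, and Section 4 analyses the limiting problem. The theorems are proved in Section 5. Section 6 bounds $m_0$ for random $k$-SAT, and Section 7 lists open questions.

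## 2. The expected number of satisfying assignment tuples

Write $m$ assignments as the rows of an $m\times n$ array. Each variable then has a *column* $a\in[d]^m$. The *type* $\omega$ of the tuple is the empirical distribution of its columns. The similarity degree of the first two rows is $\sigma(\omega)=\omega\{a:a(1)=a(2)\}$.

Let $D=d^k$. A random constraint allows $v$ given tuples of values with probability
$$G(v)=\binom{D-v}{q}\Big/\binom Dq=\prod_{i=0}^{q-1}\Big(1-\frac v{D-i}\Big).$$
This is nonincreasing on $\{0,\dots,D\}$, and $G(D)=0$. Since $q<d^{k-1}$,
$$G(v)-G(v+1)\ge\binom Dq^{-1}\quad\text{for integers } 0\le v\le D-d^{k-1}. \tag{2.1}$$

Let $V(a_1,\dots,a_k)$ be the number of distinct tuples $(a_1(j),\dots,a_k(j))$, $j\le m$. For independent columns $a_i$ of law $\omega$, put
$$P_m(\omega)=E\,G(V(a_1,\dots,a_k)),\qquad g_\omega(a)=E\,G(V(a,a_2,\dots,a_k)).$$
With $H$ denoting entropy, define
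$$F_r(\omega)=H(\omega)+r\ln P_m(\omega).$$
A *maximum point* is a distribution on $[d]^m$ that maximizes $F_r$. The formula in the next proposition is standard [6,7].

**Proposition 2.1** *We have $\Lambda_m(r)=\max F_r$. This function is convex and has finitely many corners. At each maximum point $\omega$, the number $\ln P_m(\omega)$ is a subgradient of $\Lambda_m$, and*
$$\omega(a)\propto e^{zg_\omega(a)},\qquad z=kr/P_m(\omega). \tag{2.2}$$

**Proof.** Taking all $k$ columns equal to the most likely one gives $P_m\ge d^{-mk}G(d)>0$. A tuple of type $\omega$ satisfies a random constraint with probability $P_m(\omega)+O(1/n)$. So the expected number of satisfying tuples of type $\omega$ is
$$\exp\big(nF_r(\omega)+O(\ln n)\big), \tag{2.3}$$
uniformly over the polynomially many types. This gives the formula. Convexity and the subgradient property follow because $F_r$ is affine in $r$.

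Entropy has infinite inward derivative at the boundary of the simplex, so maximum points are interior, and (2.2) is the Lagrange condition. Finally, the set of corners is countable and is definable in the real field with exponentiation. By Wilkie's theorem [9], every such definable subset of $\mathbb R$ is a finite union of points and intervals. The set is therefore finite. ∎

Call $\omega$ *exchangeable* if it is invariant under permutations of the $m$ coordinates. For the Sherrington–Kirkpatrick model, replica symmetry of integer moments goes back to [5]. We use exchangeable arrays, as Panchenko [8] does for Gibbs measures.

**Proposition 2.2** *For every $r$, some maximum point is a mixture of product measures $\nu^{\otimes m}$, and so is exchangeable. If $r$ is not a corner, every limit point of $s_{av}^{(m)}$ lies between the least and greatest values of $\sigma$ on exchangeable maximum points.*

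**Proof.** Draw $\phi$ from Model GB reweighted by $N^m$. Let the rows of an array be infinitely many independent uniform solutions of $\phi$, and let $\omega_n$ be the type of the first $m$ rows. Then $s_{av}^{(m)}=E\sigma(\omega_n)$. By (2.3), the distance from $\omega_n$ to the set of maximum points tends to zero in probability.

Every subsequence has a further subsequence along which these arrays converge in law to an infinite array, invariant under separate permutations of rows and columns. By the Aldous–Hoover theorem [2], the limit has the law of $(f(w,u_j,v_i,x_{ji}))_{j,i}$, where $f$ is measurable and all the arguments are independent and uniform on $[0,1]$.

Let $\nu_j(v)$ be the law of $f(w,u_j,v,x)$ for uniform $x$. Given $w$, the $\nu_j$ are independent and identically distributed in $L^1([0,1];\mathbb R^d)$. Let $S_w$ be the support of their law. The mixed moments of $\omega_n$ are, up to $O(1/n)$, probabilities of finite patterns in the array. Hence $\omega_n$ converges in law to
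$$\omega[\nu_1,\dots,\nu_m]=\int_0^1\nu_1(v)\otimes\dots\otimes\nu_m(v)\,dv .$$
This is almost surely a maximum point, and it is continuous in the $\nu_j$. Thus, for almost every $w$, *every* choice of $\nu_1,\dots,\nu_m\in S_w$ gives a maximum point. Choosing them equal proves the first claim.

Let $R$ be a uniform $q$-subset of $[d]^k$, and put $p_\nu=1-(\nu(v_1)\otimes\dots\otimes\nu(v_k))(R)$. Averaging over $R$ and the $v_i$ gives
$$P_m(\omega[\nu_1,\dots,\nu_m])=E\prod_jp_{\nu_j}.$$
If $r$ is not a corner, all maximum points have the same value of $P_m$. For $\nu,\nu'\in S_w$ it follows that
$$E\big[(p_\nu^{m-1}-p_{\nu'}^{m-1})(p_\nu-p_{\nu'})\big]=0,$$
so $p_\nu=p_{\nu'}$ almost surely. Since $0<q<D$, a measure on $[d]^k$ is determined by its values on $q$-subsets. Hence $\nu=\nu'$. The limiting type is therefore almost surely exchangeable, which proves the second claim. ∎

## 3. The maximum points for large $m$

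In this section the constants $c,C>0$ depend only on $k$, $d$ and $q$. The *size* $\ell(a)$ of a column is its number of distinct values. Clearly $V\le\prod_i\ell(a_i)$. We first show that equality holds with exponentially high probability, uniformly in $r$. For a small constant $\eta>0$ chosen below, call a column *balanced* if each value that occurs in it occurs at least $\eta m$ times.

**Proposition 3.1** *Let $m$ be large and $r>0$. If $\omega$ lies on a segment joining two exchangeable maximum points, possibly equal, then*
$$\omega\{\text{unbalanced}\}\le e^{-cm},\qquad \Pr\Big[V\ne\prod_i\ell(a_i)\Big]\le e^{-c(m+r)},\qquad \frac r{P_m(\omega)}\le C(m+r).$$

**Proof.** First let $\omega$ be an exchangeable maximum point, with $m\ge2d$. Any two given coordinates of a column agree with probability at least $(m/d-1)/(m-1)\ge1/(2d)$.

Suppose $a(i)\ne a(j)$, and obtain $a'$ by replacing every occurrence of $a(i)$ by $a(j)$. This merging never increases $V$, and the new value is at most $D-d^{k-1}$. It strictly decreases $V$ if each of $a_2,\dots,a_k$ agrees at $i$ and $j$. By (2.1) and (2.2),
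$$\omega(a)\le e^{-\kappa z}\omega(a'),\qquad \kappa=(2d)^{1-k}\binom Dq^{-1}. \tag{3.1}$$

Put $c_0=\frac14\ln\frac d{d-1}$. Choose $\eta<1/d$ with $h(\eta)\le\kappa c_0/2$, where $h$ is binary entropy. There are at most $de^{h(\eta)m}$ ways to choose a value and fewer than $\eta m$ positions for it.

**Case 1.** Suppose $z\le c_0m$. Every column has probability at most $e^{c_0m}d^{-m}$, and there are at most $de^{h(\eta)m}(d-1)^m$ unbalanced columns. Their total mass is at most $de^{-2c_0m}$.

**Case 2.** Suppose $z>c_0m$. In each unbalanced column, merge a rare value into another value. This map is at most $de^{h(\eta)m}$-to-one. By (3.1), the unbalanced mass is at most $de^{h(\eta)m-\kappa z}\le de^{-\kappa c_0m/2}$.

This proves the first bound, which passes to segments by linearity.

Let $C_1=2\kappa^{-1}\ln d$. If $z\ge C_1m$, then (3.1) gives
$$\omega\{\text{nonconstant columns}\}\le d^me^{-\kappa z}\le e^{-\kappa z/2}, \tag{3.2}$$
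so $P_m(\omega)\ge G(1)/2$. Thus in all cases $z\le\max\{C_1m,\,2kr/G(1)\}$. On a segment, $P_m$ is at least $2^{-k}$ times its value at the nearer endpoint. This proves the third bound.

Now permute the coordinates of $k$ balanced columns independently and uniformly. A permuted column is a sequence of independent entries with the column's frequencies, conditioned on an event of probability at least $(m+1)^{-d}$. Therefore
$$\Pr\Big[V\ne\prod_i\ell(a_i)\Big]\le D(m+1)^{dk}(1-\eta^k)^m. \tag{3.3}$$
Together with exchangeability and the first bound, this proves the second bound for $r\le C_1m$. For $r>C_1m$, apply (3.2) at both endpoints, using $z\ge r$. ∎

A *size law* is a distribution $\pi$ on $[d]$. For independent sizes $\ell_i$ of law $\pi$, put
$$Q(\pi)=E\,G(\ell_1\cdots\ell_k),\qquad g_\pi(\ell)=E\,G(\ell\,\ell_2\cdots\ell_k).$$

**Proposition 3.2** *Let $T\subseteq[d]$ have two elements, or let $q=1$ and $T=[d]$. For each $c'>0$ the following holds for all large $m$, uniformly in $r$. If $\omega$ is as in Proposition 3.1 and $\omega\{\ell\notin T\}\le e^{-c'(m+r)}$, then the Hessian of $F_r$ on the simplex is negative definite at $\omega$.*

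**Proof.** We claim that there is $\theta>0$ such that, along every line segment of size laws on $T$,
$$(Q+\theta)Q''\le Q'^2. \tag{3.4}$$
For $q=1$ this holds because $Q=1-(E\ell)^k/D$ is concave.

Let $T=\{\ell<\ell'\}$, with mass $t$ at $\ell$. Then
$$Q=\sum_j\binom kjt^j(1-t)^{k-j}\alpha_j,\qquad \alpha_j=G(\ell^j\ell'^{\,k-j}).$$
We need a strict form of the classical fact that Bernstein polynomials inherit log-concavity. All the $\alpha_j$ are positive, except possibly $\alpha_0$. Also $\alpha_j^2>\alpha_{j-1}\alpha_{j+1}$, because $\ln G(e^x)$ is strictly concave for $e^x<D-q+1$. Both properties pass to the sequence $(1-t)\alpha_j+t\alpha_{j+1}$, for which the corresponding difference is
$$(1-t)^2(\alpha_j^2-\alpha_{j-1}\alpha_{j+1})+t(1-t)(\alpha_j\alpha_{j+1}-\alpha_{j-1}\alpha_{j+2})+t^2(\alpha_{j+1}^2-\alpha_j\alpha_{j+2})>0.$$
After $k-2$ such steps, three numbers $\beta_0,\beta_1,\beta_2$ remain, and
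$$\Big(\frac{Q'}k\Big)^2-\frac{QQ''}{k(k-1)}=\beta_1^2-\beta_0\beta_2>0 .$$
So $QQ''<Q'^2$ on $[0,1]$, and compactness gives (3.4).

Let $\ell_T(a)$ be $\ell(a)$ if this belongs to $T$, and a fixed element of $T$ otherwise. The probability $\xi$ that $V\ne\prod_i\ell_T(a_i)$ is exponentially small in $m+r$. Take a direction $\delta$ with $\sum\delta(a)=0$ and $\sum\delta(a)^2/\omega(a)=1$. Evaluate $P_m$ at $\omega+t\delta$, and $Q$ at its image under $\ell_T$.

The difference $P_m-Q$ is the integral of $G(V)-G(\prod_i\ell_T(a_i))$ against $(\omega+t\delta)^{\otimes k}$. By Cauchy–Schwarz, this difference and its first two derivatives are $O(\sqrt\xi)$ at $t=0$, and $|Q'|\le k$. In particular $P_m\le Q+\theta$ for large $m$. By (3.4) and Proposition 3.1,
$$F_r''=-1+\frac r{P_m}\Big(P_m''-\frac{P_m'^2}{P_m}\Big)\le-1+\frac r{P_m}\Big(P_m''-\frac{P_m'^2}{Q+\theta}\Big)\le-1+O\big((m+r)\sqrt\xi\big)<0 .\qquad ∎$$

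For $\rho>0$, define
$$\Psi_\rho(\pi)=E\ln\ell+\rho\ln Q(\pi),\qquad s(\pi)=E(1/\ell).$$
A size law is *optimal* if it maximizes $\Psi_\rho$. It then has $Q(\pi)>0$. Call a size *active* for an optimal $\pi$ if it maximizes
$$\ln\ell+\lambda g_\pi(\ell),\qquad \lambda=k\rho/Q(\pi). \tag{3.5}$$
By the first-order conditions, every size in the support of $\pi$ is active.

**Proposition 3.3** *Let $m\to\infty$ and $r/m\to\rho\in(0,\infty)$. Let $\omega_m$ be exchangeable maximum points whose size laws converge to $\pi$. Then $\pi$ is optimal, $P_m(\omega_m)\to Q(\pi)$ and $\sigma(\omega_m)\to s(\pi)$. The $\omega_m$-mass of the sizes that are not active for $\pi$ is exponentially small in $m$.*

**Proof.** Proposition 3.1 gives $P_m(\omega_m)\to Q(\pi)$. Conditioning on the set of values in a column gives $H(\omega_m)\le d\ln2+mE\ln\ell$. Conversely, given any size law $\pi'$, draw $\ell$ from $\pi'$ and then a uniform column in $[\ell]^m$. The resulting law $\omega'$ satisfies
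$$H(\omega')\ge mE_{\pi'}\ln\ell,\qquad P_m(\omega')\ge Q(\pi'). \tag{3.6}$$
Hence $\pi$ is optimal, and $H(\omega_m)/m\to E_\pi\ln\ell$.

Let $p(a)$ be the frequency vector of a column. We have $H(\omega_m)\le d\ln(m+1)+mE\,H(p(a))$ and $H(p(a))\le\ln\ell(a)$. So $p(a)$ is asymptotically uniform on its support, in probability. By exchangeability,
$$\sigma(\omega_m)=E\|p(a)\|_2^2+O(1/m)\to s(\pi).$$

The function $g_{\omega_m}$ is invariant under permutations of coordinates. By (3.3) and Proposition 3.1, it equals $g_\pi(\ell(a))+o(1)$ uniformly on balanced columns. There are $\ell^me^{o(m)}$ balanced columns of size $\ell$, and $z/m\to\lambda$. By (2.2), their total mass is proportional to $\exp\big(m(\ln\ell+\lambda g_\pi(\ell)+o(1))\big)$. Since the unbalanced mass is exponentially small, the last claim follows. ∎

## 4. The behaviour of the optimal size laws as a function of $\rho$

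We begin with fixed $q\ge2$, large $d$ and small $\rho$. Until the end of Proposition 4.2, all constants depend on $q$ alone, and in particular not on $k$.

Replace the size $\ell$ by $u=\ln(d/\ell)$, and call these values *grid points*. Put $\tau=k\rho$ and $y=kEu$. An optimal law maximizes $\ln Q-y/\tau$. Moreover $Q=E\gamma_D(u_1+\dots+u_k)$, where
$$\gamma_D(u)=G(De^{-u})=\sum_{j=0}^q\Gamma_je^{-ju},\qquad\gamma_D(0)=0 .$$
As $d\to\infty$, the coefficients $\Gamma_j$ converge to those of $\gamma(u)=(1-e^{-u})^q$.

The function $\gamma$ is bounded and has $\gamma(0)=\gamma'(0)=0$. Its second derivative is positive on $(0,\ln q)$ and negative on $(\ln q,\infty)$. Hence $\gamma(u)/u$ has a unique maximizer $u_*$, and
$$u_*>\ln q,\qquad \gamma'(u_*)=\gamma(u_*)/u_*. \tag{4.1}$$
Let $\pi_{y,u}$ be the law with mass $y/(ku)$ at $u$ and the rest at $0$.

**Proposition 4.1** *Let $J\subset(0,\infty)$ be a compact interval with $u_*$ in its interior, and let $y_1>0$. For all sufficiently small $\tau$ and large $d$, uniformly in $k$, every optimal law is $\pi_{y,u}$ for a grid point $u\in J$ and some $0<y<y_1$.*

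**Proof.** Consider any sequence of optimal laws with $\tau\to0$, $d\to\infty$ and arbitrary $k$. A law with mass $\tau/k$ at a grid point $u\in[1,2]$, and the rest at $0$, has $y\le2\tau$ and $Q\ge\tau(1-\tau)\gamma_D(u)$. So an optimal law has $\ln Q-y/\tau\ge\ln\tau-C$. It follows that $y\to0$ and that $\lambda=\tau/Q$ is bounded. Pass to a subsequence on which $\lambda\to\lambda_0$.

By Jensen's inequality, $e^{-jy}\le(Ee^{-ju})^i\le1$ for $0\le i\le k$. Hence both
$$g(u)=E\gamma_D(u+u_2+\dots+u_k)\quad\text{and}\quad f(u)=E\gamma_D(u+u_3+\dots+u_k)$$
converge to $\gamma$ uniformly on $[0,\infty)$, with all derivatives.

By (3.5), the support points maximize $\lambda g(u)-u$ over the grid. Since $\gamma'(0)=0$, this function is eventually strictly decreasing on a fixed interval $[0,\varepsilon]$. Since $Eu\to0$, the support meets this interval, and it can do so only at $0$. The maximum over the grid is thus $\lambda g(0)\to0$. The grid becomes dense, so $\lambda_0\gamma(u)\le u$ for all $u$.

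There are other support points, because $Q>0$. They are bounded and exceed $\varepsilon$, and their limit points satisfy $\lambda_0\gamma(u)=u$. So they all tend to $u_*$.

Suppose there are two of them, $u<u'$, along a subsequence. Writing $e_u$ for the unit mass at $u$, consider
$$\delta=\frac1{u'-u}\Big(\frac{e_{u'}-e_0}{u'}-\frac{e_u-e_0}u\Big).$$
Both $\pm\delta$ are feasible directions and preserve $y$. Hence $Q''\le0$ in the direction $\delta$. On the other hand,
$$\frac{Q''}{k(k-1)}=\sum_{v,w}\delta(v)\delta(w)f(v+w)\longrightarrow\partial_v\partial_w\frac{\gamma(v+w)-\gamma(v)-\gamma(w)}{vw}\Big|_{v=w=u_*}.$$
Put $x=e^{-u_*}$, so that (4.1) gives $1/u_*=qx/(1-x)$. Using (4.1), the limit multiplied by $u_*^2$ is
$$\gamma''(2u_*)-\frac{2\gamma'(2u_*)}{u_*}+\frac{\gamma(2u_*)}{u_*^2}=q(q-1)x^2(1-x^2)^{q-2}>0. \tag{4.2}$$
This is a contradiction, so eventually there is exactly one nonzero support point. ∎

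Inequality (4.2) prevents the optimum from mixing two neighbouring list sizes. We next show that the preferred list size changes with $\rho$, so that it has to change by jumps.

**Proposition 4.2** *For $q\ge2$, $k\ge2$ and $d\ge d_q$, there are at least $c_qd$ values of $\rho$ at which there are exactly two optimal laws $\pi^-$ and $\pi^+$, and*
$$Q(\pi^-)<Q(\pi^+),\qquad s(\pi^-)>s(\pi^+).$$

**Proof.** For real $u$ near $u_*$ and small $y$, define $L$ by
$$Q(\pi_{y,u})=\sum_j\Gamma_j\Big(1-\frac{y(1-e^{-ju})}{ku}\Big)^k=y\,e^{L(y,u)}.$$
The sum vanishes at $y=0$. So $L$ is smooth near $(0,u_*)$, and its derivatives of each order are bounded uniformly in $k$ and large $d$. Expanding in $y$ gives
$$L(0,u)=\ln\frac{\gamma_D(u)}u,\qquad L_y(0,u)=\frac{k-1}{2k}\cdot\frac{\gamma_D(2u)-2\gamma_D(u)}{u\gamma_D(u)}.$$
By (4.1), at $(0,u_*)$ and up to errors that vanish as $d\to\infty$,
$$L_u=0,\qquad L_{uu}=\frac{\gamma''(u_*)}{\gamma(u_*)},\qquad L_{yu}=\frac{k-1}{ku_*\gamma(u_*)}\Big(\gamma'(2u_*)-\frac{\gamma(2u_*)-\gamma(u_*)}{u_*}\Big).$$
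The last two are negative, because $\gamma''<0$ on $[u_*,\infty)$. Choose $y_1$, $J$ and $b>0$ so that on $(0,y_1]\times J$, for large $d$,
$$L_{uu}\le-b,\qquad L_{yu}\le-b,\qquad |L_{yy}|\le\tfrac12y^{-2}.$$

By Proposition 4.1, for small $\tau$ the optimal laws are found by maximizing $\ln y-y/\tau+L(y,u)$ over $0<y<y_1$ and grid points $u\in J$. For each real $u\in J$ there is a unique best $y=y(\tau,u)$, given by $1/y+L_y=1/\tau$. It satisfies
$$y=\tau+O(\tau^2),\qquad \partial_\tau y=1+O(\tau),\qquad -C\tau^2\le\partial_uy=\frac{L_{yu}}{y^{-2}-L_{yy}}<0. \tag{4.3}$$

Let $W(\tau,u)$ be the maximum over $y$. Then $W_u=L_u(y(\tau,u),u)$. For a small constant $\tau_1$, all $\tau\le\tau_1$ and large $d$, we get
$$-C\le W_{uu}\le-b/2,\qquad W_{u\tau}\le-b/2,$$
and $W_u(\tau,u_*)$ is as small as we wish. So $W(\tau,\cdot)$ has a unique maximizer $\hat u(\tau)$, interior to $J$, and $\hat u'(\tau)\le-b/(2C)$. As $\tau$ runs over $[\tau_1/2,\tau_1]$, the point $\hat u$ crosses an interval whose length is bounded below. The grid spacing in $J$ is $O(1/d)$, so this interval contains at least $c_qd$ pairs of consecutive grid points $u^+<u^-$.

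For each pair, $W(\tau,u^+)-W(\tau,u^-)$ is negative when $\hat u=u^-$ and positive when $\hat u=u^+$. It therefore vanishes at some $\tau$ with $u^+<\hat u(\tau)<u^-$. These values of $\tau$ are distinct for distinct pairs. By strict concavity, $u^-$ and $u^+$ give the only optimal laws there, which we call $\pi^-$ and $\pi^+$.

By (4.3), $\pi^+$ has the larger $y$. The two laws have equal values of $\ln Q-y/\tau$, so $Q(\pi^+)>Q(\pi^-)$. Finally,
$$s(\pi_{y,u})=\frac1d\Big(1+\frac yk\cdot\frac{e^u-1}u\Big),\qquad \partial_u\ln\Big(y(\tau,u)\frac{e^u-1}u\Big)\ge\frac12-O(\tau)>0 .$$
Hence $s(\pi^+)<s(\pi^-)$. ∎

For $q=2$ we can treat every $d\ge3$. Let $\mathcal M$ be the set of pairs $(\rho,\pi)$ with $\rho>0$ and $\pi$ optimal. It is closed relative to $\rho>0$. Let $\mathcal H\subseteq\mathcal M$ consist of the pairs whose support is exactly $\{\ell_0,d\}$ for some size $\ell_0<d/2$.

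**Proposition 4.3** *Let $q=2$ and $d\ge3$.*

*(1) If an optimal law gives positive mass to two sizes, then no other size is active.*

*(2) $\mathcal H$ is both open and closed in $\mathcal M$.*

*(3) $\mathcal H$ contains all pairs of $\mathcal M$ with sufficiently small $\rho$, and none with sufficiently large $\rho$.*

**Proof.** Here $G(v)=1-Av+Bv^2$, with $A,B>0$ and $A/B=2D-1$.

(1) Suppose a third size is active. Choose a signed measure $\delta$ on the three sizes, equal to $1$ at the third, with $\sum\delta(\ell)=\sum\delta(\ell)\ln\ell=0$. This direction is feasible, and $Q'=0$ along it by (3.5). Put
$$\alpha=A(E\ell)^k,\qquad\beta=B(E\ell^2)^k,\qquad x_j=\frac{\sum\delta(\ell)\ell^j}{E\ell^j}.$$
We have $\alpha>\beta$ because $Q=1-\alpha+\beta<1$. We have $x_1\ne0$ because three points $(\ln\ell,\ell)$ are never collinear. The equation $Q'=0$ says that $\alpha x_1=\beta x_2$, so
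$$\frac{Q''}{k(k-1)}=-\alpha x_1^2+\beta x_2^2=\alpha x_1^2\Big(\frac\alpha\beta-1\Big)>0 .$$
This contradicts optimality.

(2) Openness follows from (1). At a limit of pairs in $\mathcal H$, the support lies in some $\{\ell_0,d\}$ with $\ell_0<d/2$, and both sizes are active. The law is not concentrated at $d$, since $Q>0$.

Suppose it is concentrated at $\ell_0$, so that $g_\pi(\ell)=G(\ell\ell_0^{k-1})$. The function $G(e^x)$ is strictly concave for $e^x<(2D-1)/4$, and
$$d\ell_0^{k-1}\le(D-d^{k-1})/2<(2D-1)/4 .$$
So (3.5) is strictly concave in $\ln\ell$. As $\ell_0<\ell_0+1<d$, the sizes $\ell_0$ and $d$ cannot both be active. Hence the limit belongs to $\mathcal H$.

(3) As $\rho\to0$, the optimal value tends to $\ln d$, so optimal laws concentrate at $d$. They also charge a size $\ell_0<d$, since $Q>0$. By (3.5), $\ell_0$ maximizes $(g_\pi(\ell)-g_\pi(d))/\ln(d/\ell)$ over $\ell<d$. This ratio tends to $G(\ell d^{k-1})/\ln(d/\ell)$. For $d/2\le\ell<d$ we have
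$$\frac{G((\ell-1)d^{k-1})}{G(\ell d^{k-1})}\ge\Big(1+\frac1{d-\ell}\Big)^2>1+\frac2{d-\ell}\ge\frac{\ln(d/(\ell-1))}{\ln(d/\ell)},$$
where we used $\ln\frac\ell{\ell-1}\le\frac{2\ln2}\ell$ and $\ln\frac d\ell\ge\frac{d-\ell}\ell\ln2$. So $\ell_0<d/2$ for small $\rho$, and (1) applies.

Finally, (2.1) bounds $g_\pi(1)-g_\pi(d)$ below by a positive constant, and $\lambda\ge k\rho$. So $d$ is not active for large $\rho$. ∎

## 5. Proofs of theorems

**Proof of Theorem 1.1.** Let $\rho_0$ be one of the values given by Proposition 4.2. Choose open rectangles $B^\pm$ around the points $(Q(\pi^\pm),s(\pi^\pm))$ whose projections on each axis have disjoint closures.

Limits of optimal laws are optimal, and $\ln Q(\pi)$ is a subgradient of the convex function $\rho\mapsto\max\Psi_\rho$. Hence there is a small closed interval $I$ centred at $\rho_0$ on which every optimal law has $(Q,s)\in B^-$ for $\rho<\rho_0$, and $(Q,s)\in B^+$ for $\rho>\rho_0$.

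By Proposition 3.3 and compactness, the following holds for large $m$. Every exchangeable maximum point with $r/m\in I$ has $(P_m,\sigma)\in B^-\cup B^+$. Only $B^-$ occurs on the first quarter of $I$, and only $B^+$ on the last quarter.

Such maximum points exist for every $r$ by Proposition 2.2, and their values of $P_m$ are nondecreasing in $r$ by Proposition 2.1. So there is $r_0$, interior to $mI$, such that only $B^-$ occurs to its left and only $B^+$ to its right. The one-sided derivatives of $\Lambda_m$ at $r_0$ differ, so $r_0$ is a corner. Corners are isolated, so Proposition 2.2 shows that $s_{av}^{(m)}$ jumps down at $r_0$.

Choosing disjoint intervals $I$ for the different values $\rho_0$ gives at least $c_qd$ such corners. ∎

**Proof of Theorem 1.2.** In both cases Proposition 3.2 applies with $T=[d]$. So for large $m$ and every $r>0$, the function $F_r$ is strictly concave on any segment joining two exchangeable maximum points. There is therefore exactly one such point $\omega_r$, and by compactness it is continuous in $r$.

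It is an interior critical point with nonsingular Hessian, so the analytic implicit function theorem makes it analytic in $r$. Thus $\Lambda_m(r)=F_r(\omega_r)$ is analytic. Proposition 2.2 now gives $s_{av}^{(m)}\to\sigma(\omega_r)$ for every $r>0$. ∎

**Proof of Theorem 1.3.** Choose $\rho_1,\rho_2$ so that $\mathcal H$ contains all pairs of $\mathcal M$ with $\rho\le2\rho_1$ and none with $\rho\ge\rho_2$. Over $[\rho_1,\rho_2]$, the sets $\mathcal H$ and $\mathcal M\setminus\mathcal H$ are compact and disjoint. Take open neighbourhoods $U$ and $U'$ of them with disjoint closures.

Consider exchangeable maximum points with $r/m\in[\rho_1,\rho_2]$. By Proposition 3.3, for large $m$ the pair formed by $r/m$ and the size law lies in $U\cup U'$. Call the point *of the first kind* if this pair lies in $U$. For large $m$, all the points with $r/m\le2\rho_1$ are of the first kind, and none with $r/m=\rho_2$ is.

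For large $m$, every point of the first kind also has negative definite Hessian. Otherwise a sequence of counterexamples would have a limit pair in $\mathcal H$. That pair has exactly two active sizes, so Propositions 3.3 and 3.2 would give a contradiction.

Fix such an $m$. Let $r_0$ be the supremum of those $r\le m\rho_2$ for which points of the first kind exist throughout $[m\rho_1,r]$. Then $r_0\ge2m\rho_1$. Choose $r_j\uparrow r_0$ with points of the first kind $\omega_j\to\omega$. The limit is an exchangeable maximum point at $r_0$ of the first kind, so $r_0<m\rho_2$.

Apply the implicit function theorem within the exchangeable distributions. It gives a locally unique analytic branch $\omega(r)$ of critical points through $\omega$, with $\omega(r_j)=\omega_j$ for large $j$. If $\Lambda_m$ were analytic at $r_0$, the identity theorem would give $F_r(\omega(r))=\Lambda_m(r)$ near $r_0$. Then $\omega(r)$ would be a maximum point of the first kind slightly beyond $r_0$, contrary to the definition of $r_0$. So $r_0$ is singular. ∎

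**Remark**: The high moments can be singular when the second is not. For $k=2$, $d=3$ and $q=2$, Eq. (3.2) of [10] reads $r(s)=\frac12(\frac3s+s)\ln\frac{2s}{1-s}$. On $[1/3,1)$ we have
$$2s^2r'(s)=\frac{3+s^2}{1-s}-(3-s^2)\ln\frac{2s}{1-s}>0 .$$
So $\Lambda_2$ is analytic, although Theorem 1.3 applies.

## 6. The size of $m_0$ for random *k*-SAT

Theorem 1.2 says that only finitely many integer moments of random $k$-SAT have singular points. For large $k$, the last of them has order at least exponential in $k$.

**Proposition 6.1** *For random $k$-SAT with $k$ sufficiently large and $m=2^{k-9}$, the function $\Lambda_m$ has a corner.*

**Proof.** Suppose not, and put $\mu=m2^{-k}=2^{-9}$. Every maximum point then has entropy $\Lambda_m-r\Lambda_m'$, which is continuous in $r$. This tends to $m\ln2$ as $r\to0$, and by (3.2) it is at most $\ln2+o(1)$ as $r\to\infty$. Choose $r$ at which it equals $m\ln2-m/k$.

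By Proposition 2.2, there is a maximum point $\omega=E\nu^{\otimes m}$ with a random $\nu=(\frac{1+b}2,\frac{1-b}2)$. A column depends on $\nu$ only through its frequency vector, so
$$H(\omega)\le mE\,H(\nu)+\ln(m+1)\le m\ln2-\tfrac m2Eb^2+\ln(m+1).$$
Hence $Eb^2\le3/k$ for large $k$.

Let $X$ be the probability that $k$ independent copies of $\nu$ assign to a uniformly random forbidden tuple. Then $EX=2^{-k}$ and $EX^2=4^{-k}(1+Eb^2)^k\le e^34^{-k}$. Therefore
$$P_m(\omega)=E(1-X)^m\le1-\mu+11\mu^2 .$$
The uniform distribution has $\ln P_m=m\ln(1-2^{-k})\ge-\mu-\mu^2$. Comparing $\omega$ with it gives $m/k\le12\mu^2r$.

Now let $t=4\ln(1/\mu)$, and apply (3.6) with mass $t/k$ at size $1$. This gives a distribution with entropy at least $m(1-t/k)\ln2$ and with $P_m\ge1-e^{-t/2}=1-\mu^2$. Comparing $\omega$ with it gives
$$r(\mu-13\mu^2)\le tm/k\le12t\mu^2r .$$
This is false, because $(13+12t)\mu<1$. ∎

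## 7. Conclusions and future work

For large domains, the second moment of Model GB shows a single upward jump for every fixed $q$ [10]. The high moments separate $q=1$ from $q\ge2$. With one forbidden tuple they have no singular point. With two or more they have a number of corners at least linear in $d$, at which adding constraints makes solutions abruptly less similar in the weighted sense of (1.1). On Boolean domains the singular points disappear for every admissible $q$.

Three questions remain open. First, we have not treated $q\ge3$ with $3\le d<d_q$, so we do not know whether the criterion "$d\ge3$ and $q\ge2$" holds throughout Model GB. Second, for small $d$ we have not shown that the singular point of Theorem 1.3 is a corner. Third, it would be interesting to know whether the last singular moment of random $k$-SAT has order $\Theta(2^k)$. Proposition 6.1 gives the lower bound only.
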